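# A short proof for multi-level checkpointing and silent error detection in linear workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benoit, Cavelan, Robert and Sun state that checkpoints and verifications can be placed optimally in a chain of $n$ tasks, subject to silent errors and $k$ levels of fail-stop errors, in $O(n^{k+5})$ time and $O(n^{k+4})$ space. We give a short, self-contained proof in their model: Poisson errors, error-free resilience operations with task-independent costs, one type of partial verification, fixed $k$, and unit-cost arithmetic. The proof consists of one cost formula, one counting lemma, and one recurrence shared by all levels. It lowers the space bound to $O(n^3)$. It also repairs the original argument, whose recurrence misses the optimum on an instance with three tasks.

**Keywords:** Resilience, Multi-level checkpointing, Partial verification, Task chain, Dynamic programming, Convex hull, Submodularity

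## 1. Introduction

A long computation on a large platform faces two kinds of errors. Fail-stop errors interrupt it at once, and are handled by a hierarchy of $k$ checkpoint levels. Silent errors corrupt its data, and go unnoticed until a verification reveals them. A guaranteed verification always finds the corruption, whereas a partial verification finds it with some probability $r$. For a chain of tasks, the MULTILEVEL-SILENT problem asks where to put these checkpoints and verifications so as to minimize the expected execution time.

The main theorem of Benoit, Cavelan, Robert and Sun [1, Theorem 5] says that dynamic programming solves this problem in $O(n^{k+5})$ time and $O(n^{k+4})$ space. Their argument, the only one we know of, has separate recurrences for disk checkpoints, memory checkpoints, guaranteed verifications and partial verifications. It also tracks the time lost on each side of a partial verification. We replace this machinery with two ideas.

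**Whole attempts.** An attempt to go from one guaranteed verification to the next succeeds with a probability that does not depend on the partial verifications. It is therefore enough to minimize the cost of one attempt. Two numbers summarize a placement, and only $O(n^2)$ such pairs need to be kept.

**Return times.** The past affects the future only through the expected times needed to come back after each kind of interruption. With these times as parameters, disk checkpoints, memory checkpoints and guaranteed verifications all obey the same recurrence.

Our main contribution is a proof of the theorem in the full model of [1], recalled in Section 2.1, with the same time bound and $O(n^3)$ space. It uses no result of [1]. The algorithm has to differ from the original one, because the latter can return a suboptimal solution.

Section 2 places the partial verifications. Section 3 places everything else and proves the main theorem. Section 4 compares the two algorithms on a small instance. Section 5 discusses earlier work, and Section 6 concludes.

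## 2. Partial verifications within a segment

We describe the model in Section 2.1. In Section 2.2, we solve the problem between two consecutive guaranteed verifications.

### 2.1. Model

The tasks $T_1\to\dots\to T_n$ have weights $w_1,\dots,w_n$. *Position* $i$ is the end of $T_i$, and position $0$ is the start of the chain. Errors follow independent Poisson processes and strike only during computations. Silent errors have rate $\lambda_s$, and fail-stop errors of level $h\in\{1,\dots,k\}$ have rate $\lambda_h$. Let $\Lambda=\sum_{h=1}^k\lambda_h$.

On corrupted data, a guaranteed verification (cost $V^*$) always raises an *alarm*. A partial verification (cost $V$) does so with probability $r=1-g$, independently of everything else. There are no false alarms. We may assume $r>0$: if $r=0$, partial verifications only add cost, and replacing $(V,r)$ by $(V^*,1)$ leaves the optimum unchanged.

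Each position receives nothing, a partial verification, or a guaranteed verification. In the last case we call it a *stop*, and checkpoints may follow the verification. A stop has one of the following levels.

| Level $\ell$ | Checkpoints taken | Their cost $K_\ell$ |
|---|---|---|
| $-1$ | none | $0$ |
| $0$ | memory | $C_M$ |
| $1,\dots,k$ | memory, and disk levels $1$ to $\ell$ | $C_M+C^{(1)}+\dots+C^{(\ell)}$ |

Positions $0$ and $n$ are stops of level $k$, and position $0$ is free.

An *interruption* of level $h$ is an alarm if $h=0$, and a fail-stop error of level $h$ otherwise. It sends the execution back to the last completed stop of level at least $h$, and restores the lower-level checkpoints there. This recovery costs $R^{(h)}$, where $R^{(0)}=R_M$ is the cost of a memory recovery. Recovering from position $0$ is free. Everything after that stop is then executed again, including verifications and checkpoints.

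The MULTILEVEL-SILENT problem is to find a placement that minimizes the expected time to complete stop $n$. Weights, rates and costs are arbitrary nonnegative numbers. As in [1], $k$ is fixed, and operations on real numbers, including exponentials, take unit time.

We say that the execution *leaves* a stop when it starts the next task. A *segment* is the part of the chain between consecutive stops $a<b$. Its *time* is the expected time from leaving $a$ to passing the guaranteed verification at $b$. The *return time* $\rho_h$ of $a$ is the expected time from a level-$h$ interruption in this segment until the execution leaves $a$ again. We write $\rho=(\rho_0,\dots,\rho_k)$ and treat this vector as given until Section 3.

### 2.2. Dynamic programming algorithm

**Theorem 1.** *Given a stop $a$ and its return times, optimal placements of partial verifications in the segment from $a$ to $b$, and their times, can be computed for all $b\in\{a+1,\dots,n\}$ together in $O(n^3)$ time and space.*

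The proof occupies Sections 2.2.1 to 2.2.3. Renumber the positions so that $a=0$, and set

$$x_j=w_1+\dots+w_j,\qquad \alpha_j=e^{-\lambda_sx_j},\qquad \beta_j=e^{-\Lambda x_j},\qquad d_j=\int_{x_{j-1}}^{x_j}e^{-\Lambda x}\,dx .$$

We write $[i,j[$ for $\{i,\dots,j-1\}$. Let $P\subseteq[1,b[$ be the set of positions with a partial verification.

#### 2.2.1. Computing the time of a segment

An *attempt* starts when the execution leaves $a$. It ends at the first interruption, or succeeds by passing the verification at $b$. Its *cost* is its duration, plus the time to return to $a$ if it is interrupted.

Attempts are independent and identically distributed. Each succeeds with probability $\alpha_b\beta_b$, whatever $P$ is. By Wald's identity, the time of the segment is $\Phi/(\alpha_b\beta_b)$, where $\Phi$ is the expected cost of one attempt.

Let $s_j=s_j(P)$ be the probability that an attempt would start $T_j$ if there were no fail-stop errors. It would then finish $T_j$ with corrupted data with probability $s_j-\alpha_j\ge 0$. Hence $s_1=1$ and

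$$s_{j+1}=\begin{cases}s_j&\text{if } j\notin P,\\ s_j-r(s_j-\alpha_j)=gs_j+r\alpha_j&\text{if } j\in P.\end{cases}\tag{1}$$

With fail-stop errors, the attempt is still running after work $x\in\,]x_{j-1},x_j[$ with probability $s_je^{-\Lambda x}$. This gives the following quantities.

- The expected computing time is $D=\sum_{j=1}^b d_js_j$.
- The attempt ends with a fail-stop error of level $h$ with probability $\lambda_hD$. So it ends with an alarm with probability $1-\Lambda D-\alpha_b\beta_b$.
- It reaches the guaranteed verification with probability $\beta_bs_b$. So it ends at a partial verification with probability $1-\Lambda D-\beta_bs_b$. This last probability is $r$ times the expected number of partial verifications run on corrupted data.
- The expected number of partial verifications run on correct data is $\sum_{j\in P}\alpha_j\beta_j$.

Adding the costs, we obtain

$$\begin{aligned}\Phi={}&D+V\sum_{j\in P}\alpha_j\beta_j+\frac Vr(1-\Lambda D-\beta_bs_b)+V^*\beta_bs_b\\&+\sum_{h=1}^k\lambda_hD\rho_h+(1-\Lambda D-\alpha_b\beta_b)\rho_0 .\end{aligned}\tag{2}$$

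Collect the terms in $D$ by setting

$$\kappa=1+\sum_{h=1}^k\lambda_h\Big(\rho_h-\rho_0-\frac Vr\Big),\qquad f_b(P)=\kappa\sum_{j=1}^bd_js_j+V\sum_{j\in P}\alpha_j\beta_j .$$

Up to an additive term independent of $P$, we have $\Phi=f_b+\mu_bs_b$, where $\mu_b=(V^*-V/r)\beta_b$. Note that $\kappa$ does not depend on $b$.

#### 2.2.2. Placing partial verifications

We must minimize a linear function over the planar set

$$Z_b=\{(s_b(P),f_b(P)) : P\subseteq[1,b[\,\}.$$

Call a point $(s,f)\in Z_b$ a *corner* if it is the only minimizer of $f+\mu s$ for some real $\mu$. The corners are the vertices of the lower convex hull of $Z_b$. For every $\mu$, and in particular for $\mu_b$, some corner attains the minimum.

We have $Z_1=\{(1,\kappa d_1)\}$. By (1), $Z_{b+1}=A(Z_b)\cup B(Z_b)$, where

$$A(s,f)=(s,\ f+\kappa d_{b+1}s),\qquad B(s,f)=A(gs+r\alpha_b,\ f+V\alpha_b\beta_b)$$

correspond to $b\notin P$ and $b\in P$, respectively.

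Composing $f+\mu s$ with either map gives a function of the form $f+\mu's+\text{constant}$, which is minimized at a corner of $Z_b$. Thus every corner of $Z_{b+1}$ is the image of a corner of $Z_b$. The algorithm follows: for $b=1,2,\dots$, apply $A$ and $B$ to the corners of $Z_b$, and keep the vertices of the lower hull of the images. These are the corners of $Z_{b+1}$.

#### 2.2.3. Complexity

Keep the corners sorted by $s$. Both maps preserve this order weakly, so the two lists of images can be merged in linear time. Among points with equal $s$, keep the lowest. The lower hull of a list of points sorted by abscissa can be computed in linear time [2].

By Lemma 1 below, each step thus takes $O(n^2)$ time, including the search for the corner that minimizes $f+\mu_bs$. Each corner records its predecessor and the map used, so that $P$ can be recovered. The total is $O(n^3)$ time and space, and the lemma completes the proof of Theorem 1.

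**Lemma 1.** *The set $Z_b$ has at most $b^2$ corners.*

*Proof.* Write $G_\mu(P)=f_b(P)+\mu s_b(P)$ and $\sigma(P)=\sum_{j\in P}j$.

**Case $\kappa\ge0$.** We show that distinct corners come from sets with distinct values of $\sigma$.

Encode $P$ by the counts $N_i=|P\cap[i,b[\,|$ for $1\le i\le b$. The resulting vectors are exactly those with $N_b=0$ and $N_i-N_{i+1}\in\{0,1\}$, and $\sigma(P)=\sum_iN_i$. Conditioning on the first task struck by a silent error gives, with $0^0=1$,

$$s_j(P)=\alpha_{j-1}+\sum_{i=1}^{j-1}(\alpha_{i-1}-\alpha_i)\,g^{N_i-N_j}.\tag{3}$$

Let $P$ and $Q$ have count vectors $N$ and $M$. For $i<j$, the two numbers

$$\max(N_i,M_i)-\max(N_j,M_j)\quad\text{and}\quad\min(N_i,M_i)-\min(N_j,M_j)$$

lie between $N_i-N_j$ and $M_i-M_j$, and have the same sum as these two differences. Taking $j=i+1$ shows that $\max(N,M)$ and $\min(N,M)$ encode sets, which we call $P\vee Q$ and $P\wedge Q$. Since $t\mapsto g^t$ is convex on the nonnegative integers, (3) gives

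$$s_j(P\vee Q)+s_j(P\wedge Q)\le s_j(P)+s_j(Q).$$

Equality holds for $j=b$, because $N_b=M_b=0$. Moreover, $\sum_{j\in P}\alpha_j\beta_j=\sum_{j<b}(N_j-N_{j+1})\alpha_j\beta_j$ is linear in $N$. As $\kappa\ge0$, it follows that for every real $\mu$,

$$G_\mu(P\vee Q)+G_\mu(P\wedge Q)\le G_\mu(P)+G_\mu(Q).\tag{4}$$

For each corner, choose a set with the largest $\sigma$ among those that yield it. Let $P$ and $Q$ be the sets chosen for two distinct corners, with parameters $\mu<\mu'$. Since $P$ minimizes $G_\mu$, (4) gives $G_\mu(P\vee Q)\le G_\mu(Q)$. By (3), $s_b(P\vee Q)\le s_b(Q)$. Adding $\mu'-\mu$ times the second inequality to the first gives

$$G_{\mu'}(P\vee Q)\le G_{\mu'}(Q).$$

So $P\vee Q$ yields the same corner as $Q$. The choice of $Q$ forces $\max(N,M)=M$, and since $N\ne M$ we get $\sigma(P)<\sigma(Q)$. Finally, $\sigma$ takes at most $1+b(b-1)/2\le b^2$ values.

**Case $\kappa<0$.** We show that every corner comes from one of the $b$ sets $[i,b[$, $1\le i\le b$.

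Fix a corner and its parameter $\mu$. Among the minimizers of $G_\mu$, choose $P$ with the fewest elements, and then with the largest $\sigma$. If $P$ does not have the stated form, there is a $j\in P$ with $j+1\notin P$ and $j+1<b$.

Let $P_0=P\setminus\{j\}$ and $s=s_j(P_0)$, so that $s\ge\alpha_j\ge\alpha_{j+1}$. By (1), the terms of $G_\mu$ in $s_{j+2},\dots,s_b$ add up to an affine function of $s_{j+2}$. This function is the same for $P_0$, $P_0\cup\{j\}$ and $P_0\cup\{j+1\}$. Let $\gamma$ be its slope. Again by (1), adding $j$ or $j+1$ to $P_0$ changes $G_\mu$ by, respectively,

$$\begin{aligned}\Delta_j&=V\alpha_j\beta_j-r(s-\alpha_j)(\gamma+\kappa d_{j+1}),\\ \Delta_{j+1}&=V\alpha_{j+1}\beta_{j+1}-r(s-\alpha_{j+1})\,\gamma .\end{aligned}$$

Since $P$ has the fewest elements, $\Delta_j<0$. Therefore $\gamma\ge\gamma+\kappa d_{j+1}>0$, and comparing term by term gives $\Delta_{j+1}\le\Delta_j$. Then $P_0\cup\{j+1\}$ is a minimizer with as many elements as $P$ and a larger $\sigma$, a contradiction. ∎

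## 3. Combining checkpoints and verifications

We now choose the stops and their levels. The following statement contains Theorem 5 of [1] and, for $k=0$, its Theorem 3.

**Theorem 2.** *In the model of Section 2.1, for every fixed $k\ge0$, dynamic programming finds an optimal solution to the MULTILEVEL-SILENT problem in $O(n^{k+5})$ time and $O(n^3)$ space.*

To prove it, we compute the return times (Section 3.1), derive the recurrence (Section 3.2), and bound the cost of evaluating it (Section 3.3).

### 3.1. Computing the return times

Whenever the execution leaves a given stop, its data are correct and the same checkpoints are available. Errors are memoryless, so expected times add up from stop to stop.

At position $0$, we have $\rho=\mathbf 0$. Let $a$ be a stop with return times $\rho$. Let $c>a$ be a stop of level $\ell$, with no stop of higher level strictly between them. Let $t$ be the expected time from leaving $a$ to first leaving $c$. Then the return times of $c$ are

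$$U_\ell(\rho,t)_h=\begin{cases}R^{(h)}&\text{if } h\le\ell,\\ \rho_h+t&\text{if } h>\ell.\end{cases}\tag{5}$$

Indeed, if $h\le\ell$, the execution recovers from $c$ itself. Otherwise it rolls back to the same checkpoint as it would just after $a$. It then returns to $a$, and goes on from $a$ to $c$.

Apply (2) to each segment between two stops $a<b$, and (5) to each pair of consecutive stops. This shows that the expected time from leaving $a$ to passing the verification at $b$ depends only on $\rho$ and on the placement strictly between $a$ and $b$. It also shows that this time is **nondecreasing in each $\rho_h$**: the coefficients of the return times in (2) are probabilities, and $U_\ell$ is nondecreasing in $\rho$ and $t$.

### 3.2. Placing stops at level $\ell$

For $-1\le\ell\le k+1$, let $E_\ell(a,b,\rho)$ be the minimum of this expected time when all stops strictly between $a$ and $b$ have level less than $\ell$. Theorem 1 computes $E_{-1}$, and the optimum of the whole problem is $E_{k+1}(0,n,\mathbf 0)+K_k$.

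For $-1\le\ell\le k$, we have

$$E_{\ell+1}(a,b,\rho)=\min\Big\{E_\ell(a,b,\rho),\ \min_{a<c<b}\big[t_c+E_\ell\big(c,b,U_\ell(\rho,t_c)\big)\big]\Big\},\tag{6}$$

where $t_c=E_{\ell+1}(a,c,\rho)+K_\ell$.

To see this, consider a placement allowed in $E_{\ell+1}(a,b,\rho)$. If it has no stop of level $\ell$, it is covered by the first term. Otherwise, let $c$ be its last such stop, and let $t$ be the expected time from leaving $a$ to first leaving $c$. By (5), the best choice after $c$ gives a total time of $t+E_\ell(c,b,U_\ell(\rho,t))$. This is nondecreasing in $t$ by Section 3.1, and the smallest achievable $t$ is $t_c$. This proves (6).

### 3.3. Complexity

Fix $\ell$, $a$ and $\rho$, and call *row* the list of values $E_\ell(a,b,\rho)$ for all $b>a$, each with an optimal placement.

To compute a row of $E_{\ell+1}$, start from the row $E_\ell(a,\cdot,\rho)$ and process $c=a+1,\dots,n-1$ in order. When $c$ is reached, its entry is final, so $t_c$ is known. Compute the row $E_\ell(c,\cdot,U_\ell(\rho,t_c))$, use it to update all entries $b>c$ according to (6), and discard it.

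A row of $E_{\ell+1}$ thus costs at most $n$ rows of $E_\ell$, plus $O(n^3)$ time for the updates, including the copying of placements. A row of $E_{-1}$ costs $O(n^3)$. There are $k+2$ steps from $E_{-1}$ to $E_{k+1}$, so the total time is $O(n^{k+2}\cdot n^3)=O(n^{k+5})$.

Each level of the recursion holds at most two rows, of size $O(n^2)$ each. Only one run of the algorithm of Theorem 1 is active at a time. The space is therefore $O(n^3)$, which proves Theorem 2. ∎

## 4. Comparison with the original algorithm

The recurrence for partial verifications in [1, Equation (4)] keeps one continuation after each position, namely the best one when the data there are correct. But the data may still be corrupted after a partial verification, and the best continuation depends on how likely this is. The following instance shows that the difference matters. It is not needed for Theorem 2.

**Instance.** Take $k=0$ and three tasks of weight $5$, with $\lambda_s=(\ln2)/5$, $V=4$, $V^*=10$, $r=1/2$ and $C_M=R_M=200$. We omit the cost of the final checkpoint, which is common to all solutions.

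**Optimal solution.** Without intermediate checkpoints, every alarm restarts the chain, and a pass through the chain succeeds with probability $1/8$. Let $c_i$ and $r_i$ be the cost and detection probability of the verification after $T_i$, both zero if there is none. The expected time is

$$8\,[\,5+c_1+s_2(5+c_2)+15s_3\,],\qquad s_2=1-\tfrac{r_1}{2},\quad s_3=s_2-r_2\big(s_2-\tfrac14\big).$$

| After $T_1$ \ After $T_2$ | none | partial | guaranteed |
|---|---|---|---|
| none | 200 | 187 | 190 |
| partial | 192 | **186** | 192 |
| guaranteed | 200 | 201 | 210 |

An intermediate checkpoint alone costs $200$. So the unique optimum uses two partial verifications and has value $186$.

**Solution returned by [1].** At position $1$, in the segment from $0$ to $3$, the original recurrence compares two continuations. No verification after $T_2$ gives $4(10+10)=80$. A partial verification there gives $2\,(2\cdot9+15/2)+30=81$. The second continuation is discarded, although the optimum needs it, and the algorithm returns $187$. The comparisons are strict, so the failure persists for $k\ge1$ when the fail-stop rates are small enough.

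Lemma 1 supplies the missing step: several candidates must be kept at each position, but $O(n^2)$ of them suffice.

## 5. Related work

We review work on task chains, then on imperfect detection, and finally the sources of our techniques.

### 5.1. Linear workflows

Toueg and Babaoglu [3] placed checkpoints in a chain by dynamic programming, for one level of fail-stop errors. Benoit, Cavelan, Robert and Sun added silent errors and guaranteed verifications [4], then memory checkpoints and partial verifications [5], and finally $k$ disk levels [1]. The model and the time bound of Theorem 2 are theirs. So is the idea of splitting at the last checkpoint of each level, which (6) expresses through return times.

### 5.2. Imperfect detection

For divisible applications, Benoit et al. [6] analyze periodic patterns with partial verifications. They use the probability that each piece of work is executed, as we do in (3). In the setting of production lines, Eppen and Hurst [7] showed that placing imperfect inspections leads to piecewise linear concave value functions. Our lower hulls are a dual form of such functions.

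### 5.3. Convex hulls and submodularity

Wu and He [8] optimize switched linear systems by propagating the extreme points of the reachable set, and obtain polynomial time when these points are few. Section 2.2.2 follows that scheme. The first case of Lemma 1 uses Topkis's argument that minimizers of a submodular function move monotonically with a parameter [9]. The submodularity of convex functions of differences is standard in discrete convex analysis [10]. We have not found the bound of Lemma 1, or the failure described in Section 4, in earlier work.

## 6. Conclusion

We have proved the main theorem of [1] from the cost of a single attempt, a quadratic bound on the size of a lower hull, and one recurrence for all levels. The proof keeps the $O(n^{k+5})$ time bound, reduces the space to $O(n^3)$, and requires no ordering of the error rates or costs.

Lemma 1 relies on all partial verifications having the same cost and recall. We leave open whether an optimal placement can be found in polynomial time when several types of partial verification are available.
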